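# A Square-Root Law for Chain-of-Thought: When Pretraining Escapes Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers pretrained on deep linear MLPs, whose $L$ layers come from a dictionary of $K$ orthogonal matrices, have been observed to learn a new network from one demonstration when chain-of-thought (CoT) is provided. Without CoT, they do no better than least squares. We determine when this collapse occurs in high dimension. If $\ell$ is the shortest gap between revealed steps, the threshold is $K^{(1/2+o(1))\ell}$ pretraining prompts. Above it, an explicit algorithm predicts exactly from one demonstration, in polynomial time when the steps are evenly spaced. Below it, no low-degree learner beats least squares, even when told which dictionary entries each task uses. For non-uniform layer frequencies, $K$ is replaced by the inverse collision probability. The lower bound rests on a new pseudorandomness theorem: exponentially many random products of a few Haar matrices look independent, up to small relative error, to every low-degree polynomial. We also prove the collapse for noisy gradient pretraining of models of any size.

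## 1 Introduction

Chain-of-thought prompting (Wei et al., 2022) adds intermediate steps to the examples a model sees. Li, Sreenivasan, Giannou, Papailiopoulos and Oymak (2023) isolated its effect on pretraining with the following experiment. Each task is a product of $L$ matrices drawn from a fixed dictionary of $K$ random orthogonal matrices. A transformer trained with intermediate states solves a new task from a single demonstration. Trained on inputs and outputs only, it follows the least-squares curve, as if there were no dictionary.

Li et al. attribute this to memorization, since vanilla in-context learning (ICL) faces $K^L$ candidate products. That explanation leaves open whether a better learner could find the compositional structure without CoT. We therefore ask:

> *How much pretraining is needed to discover a composition, and how does the answer depend on which steps are revealed?*

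Our contributions are:

- **A sharp threshold.** For low-degree learners, $K^{\ell/2}$ prompts are necessary and sufficient, up to a factor $K^{o(\ell)}$ (Theorem 1). For ICL this is $K^{L/2}$, although polynomially many prompts contain enough information.
- **The effect of placement and frequency.** Only the *shortest* gap enters the threshold, so even spacing is the most expensive choice for pretraining. If layer $a$ is drawn with probability $p_a$, the threshold is $(\sum_a p_a^2)^{-\ell/2}$.
- **Pseudorandomness of matrix products.** Below the threshold, all tasks in the corpus jointly form an approximate design of polynomially large degree (Theorem 2). No label noise is needed, and $K=2$ is allowed.
- **Collapse of gradient pretraining.** Without CoT, noisy gradient descent with large batches cannot beat least squares for exponentially many steps. This holds for any model with a separate, randomly initialized input embedding (Theorem 3).

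Section 2 gives the setup, and Sections 3 and 4 state the results. Sections 5 and 6 cover related work and limitations. The proofs are in the appendix.

## 2 Preliminaries and Setup

*Notation.* We write $[K]=\{1,\dots,K\}$, and logarithms are natural. A Haar matrix is a uniformly random element of the orthogonal group $O(d)$.

### 2.1 Dictionary Tasks

Let $K\ge2$ and let $U_1,\dots,U_K$ be independent Haar matrices, unknown to the learner. For a word $w=a_1\cdots a_m$ over $[K]$, put $|w|=m$ and $U_w=U_{a_1}\cdots U_{a_m}$. A *random word* has independent letters from a distribution $p$ with $p_{\min}=\min_a p_a>0$. The collision entropy of $p$ is
$$H=-\log\sum_a p_a^2 .$$
It equals $\log K$ when $p$ is uniform.

### 2.2 Chain-of-Thought Prompts

Fix gaps $\ell_1+\dots+\ell_X=L$, with minimum $\ell$ and maximum $\ell_{\max}$. A task consists of independent random words $w_1,\dots,w_X$ of these lengths. A demonstration is
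$$(x,s^1,\dots,s^X),\qquad s^0=x\sim\mathcal N(0,I_d),\quad s^j=U_{w_j}s^{j-1},\quad y=s^X .$$
ICL is the case $X=1$. Equal gaps give the scheme that Li et al. call CoT-$X$.

### 2.3 Pretraining and Risk

The corpus consists of $N$ prompts. Each has its own independent task and $n_0$ demonstrations. At test time, the learner receives $n\le d$ demonstrations of a fresh task and a fresh input $x_{\rm test}$. Its risk is
$$\mathcal L(n)=\mathbb E\|\hat y-y_{\rm test}\|^2/d,$$
where the expectation includes the dictionary. Least squares on the test prompt ignores the corpus and has risk $1-n/d$.

## 3 A Provable Threshold for Learning Compositions

We use the low-degree model of computation (see Schramm and Wein, 2022), in a form that gives the learner extra information.

**Definition 1 (Degree-$D$ learner).** A learner has degree $D\ge1$ if each coordinate of $\hat y$ is a polynomial of degree at most $D$ in the revealed states $s^j$, $j\ge1$, of the corpus and the test prompt. The coefficients may be arbitrary measurable functions of all inputs $x$, of independent randomness, and of *the words of all tasks, including the test task*.

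Least squares has degree one. The class also contains polynomial moment methods and power iteration on moment matrices. It places no limit on the number of parameters.

**Theorem 1 (Square-root law).** *Fix $p$ and $0<\gamma<H/2$, and let $c=\gamma/(1600(1+H))$.*

1. ***Collapse.*** *If $N\le e^{(H/2-\gamma)\ell}$ and $2DL\le\min\{d,e^{\ell}\}^{c}$, then for every $n_0$, every degree-$D$ learner has*
$$\mathcal L(n)\ge 1-n/d-6e^{-\gamma\ell/4}.$$
2. ***One-shot prediction.*** *If $N\ge e^{(H/2+\gamma)\ell}$ and $n_0\ge d$, an algorithm that sees no words outputs $y_{\rm test}$ exactly from one demonstration. Its failure probability tends to zero as $\ell\to\infty$, uniformly in $d$ and the other gaps. It uses $N^{O(\ell_{\max}/\ell)}\,\mathrm{poly}(d,L)$ arithmetic operations. A learner of degree $O(L/\ell)$ has the same success guarantee and risk $o(1)$.*

*The implied constants depend only on $p$ and $\gamma$.*

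The two parts match within the class of Definition 1 whenever $d\ge L^C$ and $\ell\ge C\log L$, for a large constant $C=C(p,\gamma)$.

**Remark 1 (What CoT buys).** For uniform $p$, using $X$ equal gaps lowers the threshold from $K^{L/2}$ to $K^{L/(2X)}$. This is the square root of the memorization count $K^{L/X}$.

If some gap has bounded length, a corpus of constant size contains every word of that length with probability $0.99$, and our algorithm again succeeds. Thus a single revealed state after the first layer removes the data requirement. The search time of the algorithm still grows with the longest gap.

Skewed frequencies also help. For $p_a\propto1/a$, the base $e^H$ is $\Theta(\log^2K)$ instead of $K$.

**Remark 2 (The obstacle is computational).** A standard argument shows that information is not lacking when $X=1$. The sets $\{(x,y):y=U_wx\text{ for some }w\in[K]^L\}$ have $Kd^2$ real parameters and are defined by $K^L$ polynomial equations of degree $2L$. Their VC dimension is therefore $O(Kd^2L\log K)$ (Goldberg and Jerrum, 1995).

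Any dictionary consistent with $\tilde O(Kd^2L/\epsilon)$ prompts thus explains a fresh demonstration with probability $1-\epsilon$. The explaining product is almost surely the correct matrix. For $d=L^C$, the gap between this bound and Theorem 1 is exponential.

The algorithm uses the identity
$$U_{uu'}=U_{uv'}\,U_{vv'}^\top\,U_{vu'} .$$
View each observed word as an edge between its two halves. Above the threshold, short paths in this graph produce unseen tasks. The lower bound has to exclude every other low-degree relation as well, including approximate ones. This is our main technical result.

**Theorem 2 (Random products look independent).** *Let $w_1,\dots,w_M$ be independent random words with fixed lengths in $[\ell,L]$. Let $0<\gamma<H/2$ and $T=DL\ge2$, and suppose that*
$$\log T\le\frac{\gamma}{400}\min\Big\{\ell,\frac{\log d}{1+H}\Big\},\qquad \zeta:=\sum_{i=1}^M e^{-(H/2-\gamma)|w_i|}\le\frac14. \tag{1}$$
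*With probability at least $1-4\zeta$ over the words, every polynomial $F$ of degree at most $D$ in the entries of $M$ matrices satisfies*
$$\big|\mathbb E_U F(U_{w_1},\dots,U_{w_M})-\mathbb E F(G_1,\dots,G_M)\big|\le2\zeta\;\mathbb E|F(G_1,\dots,G_M)|,$$
*where $G_1,\dots,G_M$ are independent Haar matrices.*

Since the error is relative, the theorem applies directly to the squared loss of a polynomial predictor, however large its coefficients.

The proof has three components. (i) Haar integration writes a moment as a sum over matchings of equal letters. Matchings made of many short runs contribute little. (ii) On traceless tensors, inserting random isotropic projections removes every matching that pairs a letter with a copy of itself. (iii) A remaining matching with few runs would compress the corpus, and below the threshold no such compression exists.

## 4 Further Investigation of Gradient Pretraining

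A trained softmax transformer need not be a low-degree polynomial, so we treat gradient training separately. Take $X=1$.

**Assumption 1 (Input embedding).** The model reads each input $x$ only through $\Phi x$. The trainable matrix $\Phi$ is used nowhere else. It is initialized with i.i.d. centered Gaussian entries, independently of the other parameters.

The remaining architecture is arbitrary, as is the training loss on outputs and labels. Initialization is independent of the dictionary. We run $S$ steps of
$$\theta_{t+1}=\theta_t-\eta_t\Big(\frac1B\sum_{b=1}^B\operatorname{clip}\big(\nabla_\theta\operatorname{loss}(\theta_t;\text{prompt}_{t,b})\big)+\nu\xi_t\Big).$$
The step sizes $\eta_t>0$ are fixed in advance, $\operatorname{clip}$ projects onto the unit ball, and $\xi_t$ is standard Gaussian. The prompts are fresh and may have any length.

**Theorem 3 (Gradient pretraining collapses).** *There is $C=C(p)$ such that, under Assumption 1, for $L\ge C$, $d\ge L^C$ and $n\le d-2$,*
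$$\mathcal L(n)\ge1-\frac nd-Ce^{-HL/8}-\frac{C\sqrt S}{\nu}\Big(e^{-HL/8}+\frac1{\sqrt B}\Big).$$

With population gradients ($B=\infty$) and inverse-polynomial noise, any constant improvement over least squares therefore takes exponentially many steps. The bound does not depend on model size. Some restriction on precision is to be expected, since exact small-batch SGD can simulate arbitrary efficient learners (Abbe et al., 2021).

## 5 Related Work

Raventós et al. (2023) observed that sufficiently diverse pretraining makes transformers behave like generic regression. Abedsoltan et al. (2025) proved that, with CoT, nearly linearly many tasks in the number of subtasks suffice to generalize to all compositions. They observed failure without CoT experimentally. Intermediate supervision is known to remove hardness for parities (Wies et al., 2023; Kim and Suzuki, 2025) and for cryptographically hard classes (Joshi et al., 2025). Wang et al. (2025) prove a statistical query lower bound for permutation composition and overcome it with easy-to-hard data. Theorem 1 goes beyond a separation: it gives matching exponents for the corpus size as a function of step placement and layer frequencies.

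Square-root thresholds are familiar from tensor completion (Barak and Moitra, 2016) and from Gromov's (1993) density-$1/2$ transition for random groups. Bassino et al. (2016) study the role of collision probability in that setting. Our Lemma 1 adapts the ordering-by-multiplicity argument of Ollivier (2004), and is related to the estimates of Calegari and Walker (2013).

Integrals of words in Haar matrices were studied by Magee and Puder (2019). The idea of using traceless tensors to forbid matchings comes from work of Magee, developed by Magee and de la Salle (2024) to bound characters of a single word. Chen et al. (2024) show that distinct words in random phased permutations become independent in diamond norm, for fixed word length and number of queries. Theorem 2 handles exponentially many words at once, with relative error and polynomial dimension.

The trajectory comparison behind Theorem 3 follows Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022). The new input is the variance bound in Lemma 7. We prove the crude Weingarten and character estimates that we need and claim no novelty for them. For sharper estimates of these kinds, see Collins and Matsumoto (2017) and Avni et al. (2024).

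## 6 Conclusion, Limitations, and Discussion

In the dictionary model, the collapse to least squares is shared by broad classes of learners. For low-degree learners it ends at $e^{H\ell/2}$ prompts, and CoT helps by reducing $\ell$.

Our lower bounds are unconditional for the stated classes, but they do not cover all polynomial-time algorithms. Low-degree predictions can fail in noiseless problems (Zadik et al., 2022). Our constants are large, so the lower bounds say nothing numerical about the experiment of Li et al. at $d=5$. Assumption 1 excludes a shared embedding for inputs and labels. Finally, the algorithm uses exact arithmetic, and we do not show that a trained transformer attains its threshold. Whether gradient training can do so remains open.

# Appendix

## A Pseudorandomness of Products

Throughout this section we assume (1). In particular, $2\le T\le d^{1/800}$.

### A.1 Matchings of Random Words

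A *cell* is a pair $(i,j)$ with $j\le|w_i|$, and it holds the $j$th letter of $w_i$. An *array* is a list of between $1$ and $D$ rows. Each row has a label $i\in[M]$ and is a copy of $w_i$. Labels may repeat, so several *positions* of an array may copy the same cell. We write $t\le T$ for the number of positions, and $z^-,z^+$ for the left and right neighbors of a position $z$ in its row.

A perfect matching $\sigma$ of the positions is *admissible* if it pairs only equal letters and never pairs two copies of one cell. A position $z$ is a *start* unless $\sigma(z)=\sigma(z^-)^+$, with both sides defined. Cutting the rows before each start divides them into *runs*. The matching translates each run onto an interval of a single row.

**Lemma 1.** *With probability at least $1-4\zeta$, every admissible matching of every array has at least $\gamma t/(4\log T)$ runs.*

**Proof.** Put $q_a=e^Hp_a^2$, which is a probability distribution. Give a cell holding the letter $a$ the weight $-\log q_a$.

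*Step 1: The words cannot be compressed.* A *scheme* begins with a sequence of distinct labels $i_1,\dots,i_k$, where $1\le k\le D$. Order their cells word by word, from left to right. The scheme specifies $b_u\ge0$ disjoint intervals of $w_{i_u}$, called *copies*. Each copy has a *source*, an interval of equal length in one of the $k$ words that begins at an earlier cell. The scheme is *valid* if every copy agrees with its source. Define
$$g_u=(\text{weight of the copied cells of }w_{i_u})-\tfrac12(\text{weight of }w_{i_u})+\gamma|w_{i_u}|-4b_u\log T .$$

For a fixed scheme, each assignment of letters to the uncopied cells extends to exactly one valid assignment. Since $p_a=e^{-H/2}q_a^{1/2}$, the probability of this assignment times $e^{\sum_u g_u}$ is
$$\prod_{\text{uncopied cells}}q_a\;\cdot\;\prod_u e^{-(H/2-\gamma)|w_{i_u}|}\,T^{-4b_u}.$$
The first product sums to one over assignments. By Markov's inequality, the second product bounds the probability that the scheme is valid and $\sum_ug_u\ge0$.

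A copy and its source can be chosen in at most $T^3$ ways, and $\sum_{b\ge0}T^{-b}\le2$. A union bound over schemes therefore gives $\sum_{k\ge1}(2\zeta)^k\le4\zeta$. We now assume that every valid scheme has $\sum_ug_u<0$.

*Step 2: A matching gives schemes.* Take an array and an admissible matching. Order the distinct labels so that their multiplicities satisfy $m_1\ge\dots\ge m_k$, and put $m_{k+1}=0$.

Call a position *late* if its cell comes after the cell of its partner. Exactly one position of each pair is late. Within a run, either all positions are late or none is.

Score each row by the formula for $g_u$, treating its late runs as copies. Partners have equal weights, so the weight terms cancel in the sum over rows. The total score is therefore at least $\gamma t-4\operatorname{runs}(\sigma)\log T$.

For each label $i_u$, keep a row of maximal score $g_u$. For every $j\le k$, the first $j$ kept rows form a valid scheme. Hence the total score is at most
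$$\sum_um_ug_u=\sum_{j=1}^k(m_j-m_{j+1})\sum_{u\le j}g_u<0 .$$
Comparing the two bounds proves the lemma. ∎

### A.2 Some Useful Tools on the Orthogonal Group

Let $r=\lfloor d/2\rfloor$. Let $\mathcal T_k\subset(\mathbb C^d)^{\otimes k}$ be the space of *traceless* tensors, meaning those whose contractions in any two slots under $u^\top v$ vanish. We use the following classical facts (see Goodman and Wallach, 2009).

- Under $O(d)\times S_k$, we have $\mathcal T_k=\bigoplus_\lambda V_\lambda\otimes\mathrm{Sp}_\lambda$. The sum is over partitions of $k$ whose first two columns have total length at most $d$, and $\mathrm{Sp}_\lambda$ is the Specht module. The $V_\lambda$ are pairwise inequivalent irreducibles, and $V_\lambda$ is contained in the Schur module $\mathbb S_\lambda(\mathbb C^d)$.
- Every irreducible constituent of $(\mathbb C^d)^{\otimes k}$ is a $V_\lambda$ with $|\lambda|\le k$. The invariant tensors are spanned by those associated with perfect matchings.
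- Every irreducible representation of $O(d)$ is $V_\lambda$ or $V_\lambda\otimes\det$ for some $\lambda$ with at most $r$ rows.
- $\dim\mathbb S_\lambda(\mathbb C^m)=\prod_{(i,j)\in\lambda}(m+j-i)/\operatorname{hook}(i,j)$.

Put $v_j=(e_{2j-1}+\mathrm i e_{2j})/\sqrt2$ for $j\le r$. These vectors are orthonormal and isotropic, that is, $v_i^\top v_j=0$ for all $i,j$. For a Haar matrix $Q$, let $P$ be the Hermitian projection onto $\operatorname{span}(Qv_1,\dots,Qv_r)$. Then
$$PP^\top=0. \tag{2}$$

**Lemma 2.** *For $k\le d/4$, the operator $\bar P_k=\mathbb E P^{\otimes k}$ commutes with $O(d)$ and preserves $\mathcal T_k$. Its eigenvalues on $\mathcal T_k$ are at least $4^{-k}$.*

**Proof.** By isotropy, the range of $P^{\otimes k}$ lies in $\mathcal T_k$. The operator $\bar P_k$ commutes with $O(d)\times S_k$, so it is a scalar on each $V_\lambda\otimes\mathrm{Sp}_\lambda$. By Schur–Weyl duality, the trace of $P^{\otimes k}$ on this summand is $\dim\mathbb S_\lambda(\mathbb C^r)\dim\mathrm{Sp}_\lambda$. The scalar is therefore
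$$\frac{\dim\mathbb S_\lambda(\mathbb C^r)}{\dim V_\lambda}\ge\prod_{(i,j)\in\lambda}\frac{r+j-i}{d+j-i}\ge\Big(\frac{d/2-k}{d}\Big)^k\ge4^{-k}.\qquad∎$$

For a matching $\sigma$, let $\delta_\sigma(\alpha)$ indicate that $\alpha_z=\alpha_{\sigma(z)}$ for all $z$. Let $s_1(\sigma,\tau)$ be the number of points $z$ with $\sigma(z)\ne\tau(z)$.

**Lemma 3.** *For a Haar matrix $G$ and even $k\le d^{1/4}$,*
$$\mathbb E\prod_{z=1}^kG_{\alpha_z\beta_z}=\sum_{\sigma,\tau}\operatorname{Wg}(\sigma,\tau)\,\delta_\sigma(\alpha)\,\delta_\tau(\beta),\qquad|\operatorname{Wg}(\sigma,\tau)|\le2d^{-k/2-s_1(\sigma,\tau)/8},$$
*where $\sigma,\tau$ range over perfect matchings of $[k]$. For odd $k$ the moment vanishes.*

**Proof.** The expansion is the Weingarten formula (Collins and Śniady, 2006). In it, $\operatorname{Wg}$ is the inverse of the matrix with entries $d^{k/2-\operatorname{dist}(\sigma,\tau)}$. The distance is the least number of *switches* taking $\sigma$ to $\tau$, where a switch re-pairs the four points of two pairs. Thus $s_1\le4\operatorname{dist}$, and each matching has at most $k^2/4$ neighbors.

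Write this matrix as $d^{k/2}(I+Y)$. By the triangle inequality, the norm
$$\|Y\|_*=\max_\sigma\sum_\tau|Y_{\sigma\tau}|\,d^{\operatorname{dist}(\sigma,\tau)/2}$$
is submultiplicative. Moreover $\|Y\|_*\le\sum_{j\ge1}(k^2/(4\sqrt d))^j\le1/3$. The Neumann series gives $\|(I+Y)^{-1}\|_*\le2$, which implies the bound. ∎

### A.3 Results on Moments

Put $\kappa=\gamma\log d/(64\log T)$.

**Lemma 4.** *Suppose the words satisfy the conclusion of Lemma 1. Let $m_1,\dots,m_M\ge0$ have sum $m\in[1,D]$, and put $t=\sum_im_i|w_i|$. The restriction of $\mathbb E_U\bigotimes_iU_{w_i}^{\otimes m_i}$ to $\bigotimes_i\mathcal T_{m_i}$ has operator norm at most $d^m(8e^{-\kappa})^t$.*

**Proof.** *Step 1: Insert projections.* Draw an independent copy $P_{i,j}$ of $P$ for each cell. If $w_i=a_1a_2\cdots$, put
$$\widetilde W_i=P_{i,1}U_{a_1}P_{i,2}U_{a_2}\cdots .$$
By Lemma 2, averaging over the projections gives $\mathbb E_P\widetilde W_i^{\otimes m_i}=\bar P_{m_i}^{\,|w_i|}U_{w_i}^{\otimes m_i}$. The required norm is therefore at most
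$$4^t\sup_P\Big\|\mathbb E_U\bigotimes_i\widetilde W_i^{\otimes m_i}\Big\|.$$
The matrix here has size $d^m\times d^m$. It suffices to fix the projections and bound each entry by $(2e^{-\kappa})^t$.

*Step 2: Expand an entry.* Form the array with $m_i$ rows labeled $i$. A position $z$ holding the letter $a$ contributes the factor
$$(P_z)_{\beta_{z^-}\alpha_z}(U_a)_{\alpha_z\beta_z},$$
where $P_z$ is the projection of its cell. The indices at the two ends of each row are fixed, and all others are summed.

Apply Lemma 3 to each letter. If some letter occurs an odd number of times, the entry vanishes. Otherwise at most $t/2$ letters occur. We obtain a sum over pairs $\sigma,\tau$ of letter-preserving matchings, with coefficients of modulus at most $2^{t/2}d^{-t/2-s_1/8}$.

Summing over $\alpha_z=\alpha_{\sigma(z)}$ produces an entry of $P_zP_{\sigma(z)}^\top$. By (2), this vanishes when $z$ and $\sigma(z)$ copy the same cell. So only admissible $\sigma$ contribute.

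*Step 3: Bound one term.* The index identifications arrange the $t$ factors $P_z$ into paths and cycles. A path gives an entry of a product of projections and their transposes, so its modulus is at most $1$. A cycle gives the trace of such a product, so its modulus is at most $d$.

Cycles alternate between $\sigma$-links and $\tau$-links, and hence have even length. A position $z$ lies on a cycle of length two exactly when $\sigma(z)=\tau(z^-)^+$. Let $s_2$ be the number of other positions. There are at most $(t-s_2)/2+s_2/4$ cycles. With $s=s_1+s_2$, the term has modulus at most
$$2^{t/2}d^{-s_1/8-s_2/4}\le2^{t/2}d^{-s/8}.$$

*Step 4: Count the terms.* If $z$ lies on a cycle of length two and $\sigma(z^-)=\tau(z^-)$, then $z$ is not a start. Hence $\operatorname{runs}(\sigma)\le s$, and Lemma 1 gives $s\ge s_0:=\gamma t/(4\log T)$.

The starts and their partners determine $\sigma$. Given $\sigma$, the points of disagreement and their $\tau$-partners determine $\tau$. Padding both lists to length $s$ shows that at most $T^{4s}$ pairs have a given value of $s$. Since $T^4\le d^{1/16}$ and $d^{1/16}\ge2$, the entry has modulus at most
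$$2^{t/2}\sum_{s\ge s_0}d^{-s/16}\le2^td^{-s_0/16}=(2e^{-\kappa})^t.\qquad∎$$

**Proof of Theorem 2.** Fix words satisfying Lemma 1. Let $\rho$ range over the representations $V_{\lambda_1}\otimes\dots\otimes V_{\lambda_M}$ of $O(d)^M$ with $\sum_i|\lambda_i|\le D$. Their matrix coefficients span all polynomials of degree at most $D$ on this group. Define
$$\hat\mu(\rho)=\mathbb E_U\,\rho(U_{w_1},\dots,U_{w_M}),\qquad\Lambda(G)=\sum_\rho\dim\rho\cdot\operatorname{tr}\big(\hat\mu(\rho)\rho(G)^{-1}\big).$$
Schur orthogonality gives $\mathbb E_UF(U_{w_1},\dots,U_{w_M})=\mathbb E[F(G)\Lambda(G)]$ whenever $\deg F\le D$. It remains to prove $|\Lambda-1|\le2\zeta$ pointwise.

The trivial representation contributes $1$. For fixed $m_i=|\lambda_i|$, the representations $\rho$ are distinct constituents of $\bigotimes_i\mathcal T_{m_i}$. Their squared dimensions thus sum to at most $d^{2m}$. Lemma 4 gives
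$$|\Lambda-1|\le\sum_{(m_i)\ne0}\ \prod_i\Big(d^3(8e^{-\kappa})^{|w_i|}\Big)^{m_i}.$$
By (1), $\kappa\ge6(\log d)/\ell$ and $\kappa\ge6(1+H)$. Averaging these bounds gives $\kappa|w_i|\ge3\log d+3(1+H)|w_i|$. The $i$th base is therefore at most $e^{-H|w_i|/2}$, so the bases sum to at most $\zeta$. Thus $|\Lambda-1|\le\sum_{m\ge1}\zeta^m\le2\zeta$. ∎

## B The Threshold

### B.1 Collapse

**Proof of Theorem 1, part 1.** Apply Theorem 2 to the $(N+1)X$ words of the corpus and the test task, with margin $\gamma/2$ and degree $2DX$. The first condition in (1) holds because $2DXL\le(2DL)^2$. For the second,
$$\zeta\le2Le^{-\gamma\ell/2}\le e^{-\gamma\ell/4}\le1/4,$$
where we used $2\le2L\le e^{c\ell}$.

Fix words for which the theorem holds, and fix all inputs and the learner's randomness. The loss $F=\|\hat y-y_{\rm test}\|^2/d$ is a nonnegative polynomial of degree at most $2DX$ in the gap matrices. Hence $\mathbb E_UF\ge(1-2\zeta)\mathbb EF(G)$.

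Now let the gap matrices be independent and Haar. Let $\Pi$ project onto the orthogonal complement of the $n$ demonstration inputs of the test prompt. Multiply the first test matrix on the right by $I-2\Pi$. This preserves the joint law and every revealed state, and it moves $y_{\rm test}$ by distance $2\|\Pi x_{\rm test}\|$. Averaging the two losses gives $\mathbb EF(G)\ge\|\Pi x_{\rm test}\|^2/d$.

The right side has mean $1-n/d$, and the inputs are independent of the words. Therefore $\mathcal L(n)\ge(1-4\zeta)(1-2\zeta)(1-n/d)\ge1-n/d-6\zeta$. ∎

### B.2 Construction of the Learner

**Lemma 5.** *There is $J=J(p,\gamma)$ with the following property. Sample $N\ge e^{(H/2+\gamma)\ell}$ random words of length $\ell$. With probability $1-o(1)$, every word of length $\ell$ equals, in the free group, a product of at most $J$ sampled words and their inverses.*

**Proof.** *Step 1: Choose a graph.* Let $h=\lfloor\ell/2\rfloor$ and group the words of length $h$ by their letter counts. There are at most $(h+1)^K$ groups, and the squared probabilities of all words sum to $e^{-Hh}$. So some group $\mathcal A_0$, with $m$ words of probability $\pi$ each, satisfies
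$$m\pi^2\ge e^{-Hh}(h+1)^{-K}.$$
Let $\mathcal B_0$ be a copy of $\mathcal A_0$, with a fixed letter appended to every word if $\ell$ is odd. For large $\ell$,
$$\Delta:=Nm\pi^2p_{\min}\ge\varphi^3,\qquad\text{where }\varphi=e^{\gamma\ell/4}.$$

Let $\mathcal A\supset\mathcal A_0$ consist of the words of length $h$ whose probability is at least $1/\varphi$ times that of a word in $\mathcal A_0$. Define $\mathcal B\supset\mathcal B_0$ likewise. Join $u\in\mathcal A$ to $u'\in\mathcal B$ if $uu'$ was sampled.

*Step 2: Bound its diameter.* A given vertex has no neighbor in $\mathcal A_0\sqcup\mathcal B_0$ with probability at most $e^{-\Delta/\varphi}$. There are at most $2K^\ell$ vertices, so with probability $1-o(1)$ all have such a neighbor.

Consider the subgraph on $\mathcal A_0\sqcup\mathcal B_0$. Fix a set of $s\ge1$ vertices on one side and a set of at most $\min\{\varphi s,m/2\}$ vertices on the other. The second set contains all neighbors of the first with probability at most $e^{-\Delta s/2}$. There are $e^{O(\ell\varphi s)}$ such pairs of sets. By a union bound, with probability $1-o(1)$ every set of $s$ vertices on one side has more than $\min\{\varphi s,m/2\}$ neighbors.

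Put $j=\lceil4(\log K)/\gamma\rceil$, so that $\varphi^j\ge m$. Walks of length $j$ from any vertex of the subgraph reach more than half of one side. Two vertices on the same side therefore have a common endpoint, and the whole graph has diameter at most $2j+3$.

Along a path from $u\in\mathcal A$ to $u'\in\mathcal B$, the alternating product of sampled words and inverses telescopes to $uu'$. So every word in $\mathcal A\mathcal B$ is a product of at most $2j+3$ factors.

*Step 3: Reach all words.* Choose a constant $J'$ with $p_{\min}^{\lceil\ell/J'\rceil}\ge1/\varphi$ for large $\ell$. Split $[\ell]$ into $J'$ consecutive blocks of length at most $\lceil\ell/J'\rceil$, and fix $b\in\mathcal A_0\mathcal B_0$.

Given any word $w$, let $b^{(i)}$ be $b$ with its $i$th block replaced by that of $w$. Then $b^{(i)}\in\mathcal A\mathcal B$, and
$$w=b^{(1)}\,b^{-1}\,b^{(2)}\,b^{-1}\cdots b^{(J')}.$$
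Indeed, after the factor $b^{(i)}$, the partial product consists of the first $i$ blocks of $w$ followed by the remaining blocks of $b$. Take $J=2J'(2j+3)$. ∎

**Proof of Theorem 1, part 2.** In a pretraining prompt, let $Y_j$ be the matrix whose columns are the states $s^j$ of the first $d$ demonstrations. Orthogonal maps preserve Gram matrices, so almost surely
$$U_{w_j}=Y_j(Y_0^\top Y_0)^{-1}Y_{j-1}^\top. \tag{3}$$
This recovers every gap matrix in the corpus. Assume the conclusion of Lemma 5 for the $N$ words in a shortest gap.

For gap $j$, let $u$ be its word in the first pretraining prompt. Choose any word $z$ with $|z|+\ell_j=\ell\lceil\ell_j/\ell\rceil$. Every word $w$ of length $\ell_j$ satisfies $w=u(zu)^{-1}(zw)$. Splitting $zu$ and $zw$ into words of length $\ell$ expresses $U_w$ as a product of at most $1+2J\lceil\ell_j/\ell\rceil$ factors. Each factor is $U_u$, a shortest-gap matrix, or the transpose of one.

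For each gap, the algorithm lists all such products. It selects one that maps $s^{j-1}$ to $s^j$ in the test demonstration, and it applies the selected matrices in order to $x_{\rm test}$.

Each list has size $N^{O(\ell_{\max}/\ell)}$ and contains the true matrix. Given the dictionary, the corpus and the test task, $s^{j-1}$ is standard Gaussian. So almost surely no different matrix on the list agrees with the true one at $s^{j-1}$, and the output is exact.

A learner as in Definition 1 can choose the products from the words alone, and output zero if Lemma 5 fails. By (3), its degree is $O(L/\ell)$. Its risk is at most the failure probability. ∎

## C Gradient Pretraining

**Lemma 6.** *There is an absolute constant $c_0>0$ such that the following holds for large $d$. If $g\in O(d)$ has $|\operatorname{tr}g|\le d/2$ and $\lambda$ has at most $r$ rows, the character $\chi_\lambda$ of $V_\lambda$ satisfies*
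$$|\chi_\lambda(g)|/\dim V_\lambda\le0.9^{|\lambda|}+de^{-c_0d}.$$

**Proof.** For each column of $\lambda$, of height $h$, take the unit vector $v_1\wedge\dots\wedge v_h$. Let $v$ be their tensor product. It is traceless and has Schur type $\lambda$, so it lies in $V_\lambda\otimes\mathrm{Sp}_\lambda$. By Schur's lemma,
$$\frac{\chi_\lambda(g)}{\dim V_\lambda}=\mathbb E_Q\langle Qv,gQv\rangle=\mathbb E_Q\prod_{\text{columns}}\det\big[\langle Qv_i,gQv_j\rangle\big]_{i,j\le h}.$$
By Hadamard's inequality, the product has modulus at most $\max_j\|PgQv_j\|^{|\lambda|}\le1$. It suffices to show that each $\|PgQv_j\|$ exceeds $0.9$ with probability at most $e^{-c_0d}$.

Condition on $\det Q$. The real and imaginary parts $P',P''$ of $P$ each have squared Frobenius norm $r/2$, and $P''$ is antisymmetric. By symmetry in $j$,
$$\mathbb E\|PgQv_j\|^2=\frac1r\,\mathbb E\big[\langle P',gP'g^\top\rangle+\langle P'',gP''g^\top\rangle\big]\le\frac12+\frac12\cdot\frac{(\operatorname{tr}g)^2-\operatorname{tr}(g^2)}{d(d-1)}\le0.64 .$$
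We used Cauchy–Schwarz for $P'$. For $P''$ we used Schur's lemma on the antisymmetric matrices, which are irreducible under $SO(d)$ for $d\ge5$.

The function $Q\mapsto\|PgQv_j\|$ is $2$-Lipschitz in Frobenius norm and has mean at most $0.8$. On either component of $O(d)$, a $1$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-\Omega(du^2)}$ (Meckes, 2019, Chapter 5). This proves the claim. ∎

For a function $f$ on $O(d)$, let $\bar f(W)$ be its average over the component containing $W$. Let $R$ be a Haar matrix independent of the dictionary, and put $\omega=(\det U_1,\dots,\det U_K,\det R)$. Below, $w$ is a random word of length $L$, and $C$ denotes constants depending only on $p$.

**Lemma 7.** *Let $L\ge C$ and $d\ge L^C$. For every measurable vector-valued $f$ with $\|f\|\le1$ and every value of $\omega$,*
$$\mathbb E_{U,R}\Big[\big\|\mathbb E_w(f-\bar f)(U_wR)\big\|^2\,\Big|\,\omega\Big]\le\varepsilon:=Ce^{-HL/4}.$$

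**Proof.** Each value of $\omega$ has probability $2^{-K-1}$, so it suffices to bound the unconditional expectation. Let $w'$ be an independent copy of $w$ and put $g=U_wU_{w'}^\top$. The matrix $V=U_{w'}R$ is Haar and independent of $g$. The expectation equals
$$\mathbb E\big\langle(f-\bar f)(gV),\,(f-\bar f)(V)\big\rangle.$$
The law of $g$ is conjugation invariant. So for each irreducible $\rho$ we have $\mathbb E\rho(g)=\mu_\rho I$, where $\mu_\rho=\mathbb E\chi_\rho(g)/\dim\rho$. The function $f-\bar f$ is orthogonal to $1$ and $\det$, and has $L^2$ norm at most one. By Parseval's identity, it suffices to show $|\mu_\rho|\le Ce^{-HL/4}$ for $\rho\ne1,\det$.

Put $k=\lceil3HL\rceil$. Apply Theorem 2 to $(w,w')$ with $\gamma=H/4$ and $D=4k$, so that $\zeta=2e^{-HL/4}$. Call the pair *good* if the conclusion holds. Write $\rho=V_\lambda$ or $V_\lambda\otimes\det$, where $\lambda\neq\emptyset$ has at most $r$ rows.

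*Case $|\lambda|\le k$.* The function $\chi_\lambda(G_1G_2^\top)/\dim V_\lambda$ has degree at most $2k$, modulus at most one, and Haar mean zero. For a good pair, $|\mathbb E_U\chi_\lambda(g)|/\dim V_\lambda\le2\zeta$.

The same bound holds after multiplying by $\det g$. Either $\det g$ is identically one, or it contains some $\det U_a$ to an odd power. In the second case the expectation vanishes. Indeed, each monomial of $\chi_\lambda(g)$ has degree at most $2kL<d$ in $U_a$ and so omits a row. Negating that row changes only the sign of the determinant. Including the bad pairs, $|\mu_\rho|\le6\zeta$.

*Case $|\lambda|>k$.* For Haar $G$, the moment $\mathbb E(\operatorname{tr}G)^{2k}$ is the dimension of the space of invariant $2k$-tensors, which is at most $(2k)^k$. For a good pair, Theorem 2 and Markov's inequality give
$$\Pr\big(|\operatorname{tr}g|>d/2\big)\le2(8k/d^2)^k\le0.9^k.$$
Lemma 6 then yields $|\mu_\rho|\le4\zeta+2\cdot0.9^k+de^{-c_0d}\le Ce^{-HL/4}$. ∎

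**Proof of Theorem 3.** *Step 1: Rotate the inputs.* The substitution $x\mapsto R^\top x$, $\Phi\mapsto\Phi R$ turns a run on the tasks $U_w$ into a run on the tasks $U_wR$. It preserves outputs and labels, and it commutes with taking clipped gradients. It also preserves the laws of the inputs, the initialization and the noise. We may therefore use the tasks $U_wR$.

*Step 2: Compare with a reference run.* Let $f_\theta(W)$ be the mean clipped gradient on a prompt with task $W$. Define a reference run by replacing the batch gradient with $\mathbb E_w\bar f_\theta(U_wR)$. This drift depends on $(U,R)$ only through $\omega$. Given $\omega$, the reference run is thus independent of $(U,R)$, and Lemma 7 applies at each of its iterates.

Along the reference run, the mean squared difference between the batch gradient and the reference drift is at most $\varepsilon+1/B$. We use the chain rule for relative entropy, its convexity, and the formula for shifted Gaussians. They bound the relative entropy of the reference run with respect to the true run, averaged over $(U,R)$, by $S(\varepsilon+1/B)/(2\nu^2)$. By Pinsker's inequality, the average total variation distance is at most
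$$\frac{\sqrt{S(\varepsilon+1/B)}}{2\nu}.$$

*Step 3: Bound the risk.* Project the prediction onto the ball of radius $\|x_{\rm test}\|$, which cannot increase the loss. Let $\mathcal R_\theta(W)\in[0,4]$ be the resulting risk on the task $W$.

Suppose $W$ is uniform on one component of $O(d)$, and let $\Pi$ be as in Section B.1. Multiplying $W$ on the right by a uniform rotation of the range of $\Pi$ preserves its law and the prompt. Since $d-n\ge2$, the vector $W\Pi x_{\rm test}$ has conditional mean zero given the prompt. Hence $\bar{\mathcal R}_\theta\ge1-n/d$ for every $\theta$.

By Lemma 7 applied to $\mathcal R_\theta/4$, the reference run has risk at least $1-n/d-4\sqrt\varepsilon$. Step 2 now gives
$$\mathcal L(n)\ge1-\frac nd-4\sqrt\varepsilon-\frac2\nu\sqrt{S(\varepsilon+1/B)},$$
which implies the theorem. ∎
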